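\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Limits of Symbolic Merging for Arikan Transformations of Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each synthetic channel of a polar code over a binary symmetric channel (BSC) is equivalent to a random switching channel of BSCs. Jiao, Cheng, Tang and Xu shorten these representations by merging the sub-channels whose crossover probabilities agree by commutative, associative, cancellation and sign laws. In this paper we show that such merging can end very far from the compactest form, even after any finite set of identities is added, provided that each application of an added identity leads from one sub-channel to another. For every large length $N=2^k$, some synthetic channel is left with at least $2^{N/k^2}$ BSCs, although $2^{N^{o(1)}}$ BSCs suffice for every underlying BSC. Under the original laws alone, the number of BSCs left exceeds any prescribed power of the minimum for a positive fraction of the synthetic channels. Moreover, the two operations on crossover probabilities in $[0,1/2]$, taken without complementation, are shown to have no finite basis of identities.
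\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:}
Polar code; Arikan transformation; random switching channel; lossless merging; finite basis problem}

\section{Introduction}

A polar code \cite{Arikan09} of length $N=2^k$ turns $N$ copies of a binary-input discrete memoryless channel (BIDMC) $W$ into $N$ synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^k$, and sends information over the best of them. The output alphabets of these channels are exponentially large in $N$, but outputs with equal likelihood ratios can be merged at no cost. It is therefore natural to ask which outputs have equal likelihood ratios, and by what rules they can be recognized.

The distributions of the likelihood ratios are given by density evolution \cite{MT09}, and in practice they are approximated by lossy merging \cite{TV13}. Lossless merging has been based on symmetries. Wang and Li \cite{WL15} grouped the outputs by permutations and translations. Over a binary symmetric channel (BSC) they counted the distinct transition probabilities for the indices $N-2^j$, and they left general indices open. Gulcu, Ye and Barg \cite{GYB18} gave a lossless rule based on cyclic shifts for non-binary inputs. When $W$ is symmetric, the synthetic channels decompose into BSCs \cite{GR20}, and symbolic formulas for their Bhattacharyya parameters were derived in \cite{XWB26}.

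The closest work to ours is that of Jiao, Cheng, Tang and Xu \cite{JCTX} (see also \cite{JCTX0}), who seek the compactest representation of $A_\alpha(W)$ as a random switching channel (RSC) of BSCs. They write the crossover probabilities with two operations $\star$, $\diamond$ and the complement, and merge sub-channels by the basic properties of these operations, which we call the elementary laws. This yields closed forms for several families of indices and upper bounds on the number of BSCs \cite[Theorems 6--9]{JCTX}. It leaves open how much the elementary laws miss, and whether a longer list of laws would repair the loss.

In this paper we study both questions when the underlying channel is a BSC. The elementary laws already miss coincidences at $\alpha=11101$, and for every $C$ the number of BSCs they leave exceeds the $C$-th power of the minimum for a positive fraction of all indices. Our main result, Theorem~\ref{main}, allows in addition all identities up to an arbitrary fixed length, each application leading from one sub-channel to another. For every large $k$ it gives an index at which at least $2^{N/k^2}$ BSCs are left, against a trivial upper bound of $2^N$, while the compactest form has $2^{N^{o(1)}}$ BSCs. This is a lower bound for symbolic merging. It does not apply to the numerical comparison of crossover probabilities, and the upper bounds of \cite{JCTX} remain valid. We also prove, with no restriction on derivations, that the identities of $\langle[0,1/2],\star,\diamond\rangle$ have no finite basis. We know of no earlier result of either kind for these operations.

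Our identities come from the two orientations of a long cycle. This device is familiar from Markov bases and toric ideals of graphs \cite{DS98}, \cite{OH99}, and the finite basis problem for max-plus algebra was also settled by identities in unboundedly many variables \cite{AEI03}. Replacing subterms by fresh variables, as we do in Section~\ref{sec41}, is a standard technique in term rewriting \cite{BN98}.

The rest of the paper is arranged as follows. Section~\ref{sec02} describes the sub-channels by expressions and defines merging. Section~\ref{sec03} measures the loss of the elementary laws. Section~\ref{sec04} proves the main result, and Section~\ref{sec05} treats the finite basis problem. Section~\ref{sec06} concludes the paper.

\section{Sub-Channels of Arikan Transformations}\label{sec02}

We use the notation of \cite{JCTX}. Thus $\overline{\varepsilon}=1-\varepsilon$, $\mathrm{B}(\varepsilon)$ is the BSC with crossover probability $\varepsilon$, and the RSC $\sum_iq_iW_i$ uses the sub-channel $W_i$ with probability $q_i$ and reveals $i$ to the receiver. We write $W\cong W'$ if the likelihood ratios of $W$ and $W'$ have the same distribution under a uniform input. The least number of BSCs in an RSC equivalent to $W$ is denoted by $\phi(W)$, and an RSC attaining it is a \emph{compactest form} of $W$.

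\subsection{Crossover Probabilities as Expressions}

For $a,b\in(0,1)$ let $a\star b=\overline{a}b+a\overline{b}$ and $a\diamond b=ab/(ab+\overline{a}\overline{b})$. The two Arikan transformations distribute over RSCs and satisfy
\begin{gather}
A_0(\mathrm{B}(a),\mathrm{B}(b))\cong\mathrm{B}(a\star b),\label{A0}\\
A_1(\mathrm{B}(a),\mathrm{B}(b))\cong(a\star\overline{b})\mathrm{B}(a\diamond b)+(a\star b)\mathrm{B}(a\diamond\overline{b}),\label{A1}
\end{gather}
see \cite[Theorem 4 and Lemma 2]{JCTX}. The synthetic channels are defined by $A_{\alpha d}(W)=A_d(A_\alpha(W),A_\alpha(W))$ for $d\in\{0,1\}$, starting from $W$ for the empty word.

We describe $\varepsilon\in(0,1)$ by $\lambda=\frac12\ln(\overline{\varepsilon}/\varepsilon)$, so that $\tanh\lambda=1-2\varepsilon$. Then $\diamond$, the complement and $1/2$ become $+$, $-$ and $0$, and $\star$ becomes the operation $\boxplus$ given by
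$$\tanh(a\boxplus b)=\tanh a\,\tanh b.$$
Up to a factor 2, this is the log-likelihood algebra of \cite{HOP96}. A \emph{term} is a formula built from variables and $0$ by $+$, $-$ and $\boxplus$. The \emph{elementary laws} are the axioms of abelian groups for $+,-,0$ together with
\begin{gather*}
a\boxplus b=b\boxplus a,\qquad (a\boxplus b)\boxplus c=a\boxplus(b\boxplus c),\\
(-a)\boxplus b=-(a\boxplus b),\qquad 0\boxplus a=0.
\end{gather*}

An \emph{expression} is a term in one variable $x$, taken modulo the elementary laws. The \emph{value} of an expression $T$ is the function $T(\lambda)$ obtained by putting $x=\lambda$. Since $\tanh T(\lambda)$ is a rational function of $\tanh\lambda$, two different values agree at only finitely many points. We call $T$ \emph{positive} if $T(\lambda)>0$ for all large $\lambda$. Unless the value of $T$ is zero, exactly one of $\pm T$ is positive.

Let $X_\alpha=\{x,-x\}$ for the empty word, and let
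$$X_{\alpha0}=\{U\boxplus V:U,V\in X_\alpha\},\qquad X_{\alpha1}=\{U+V:U,V\in X_\alpha\}.$$
The weights in (\ref{A0}) and (\ref{A1}) are positive, and $\mathrm{B}(a)\cong\mathrm{B}(b)$ exactly when $b\in\{a,\overline a\}$. Hence the sub-channels of $A_\alpha(\mathrm{B}(\varepsilon))$ are indexed by the pairs $\pm T$ in $X_\alpha$, and
\begin{equation}\label{phi}
\phi(A_\alpha(\mathrm{B}(\varepsilon)))=\big|\{\,|T(\lambda)|:T\in X_\alpha\}\big|.
\end{equation}

A nonzero expression of the form $U\boxplus V$ is called a \emph{product}. Every other nonzero expression is called a \emph{sum}.

\begin{lemma}\label{normal}
Every expression can be written uniquely as a finite combination
\begin{equation}\label{N1}
cx+\sum_Pc_PP
\end{equation}
with integer coefficients, where $P$ runs over the products, one from each pair $\pm P$. The nonzero expressions are exactly the expressions
\begin{equation}\label{N2}
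U_1\boxplus\cdots\boxplus U_m,\qquad m\geq1,
\end{equation}
in which the factors $U_i$ are sums. The factors are unique up to order and an even number of sign changes.
\end{lemma}
\begin{proof}
The elementary laws bring every term into these forms. For uniqueness we build a model. Start from the group $\mathbb{Z}x$. Repeatedly form all multisets of at least two of the sums obtained so far, using one sum from each pair $\pm U$, and then the free abelian group on $x$ and these multisets. On the union, define $\boxplus$ by joining multisets and multiplying signs, where a sum is read as a multiset with one element and $0$ is absorbing. This algebra satisfies the elementary laws, and different forms denote different elements of it.
\end{proof}

The \emph{children} of a sum are the products $P$ with $c_P\neq0$ in (\ref{N1}), and those of a product are its factors. Children are counted up to sign and without multiplicity. The \emph{height} $h(T)$ is $0$ for $T=0$, is $1$ for the nonzero multiples of $x$, and otherwise is one more than the largest height of a child. Notice that sums have odd height and products have even height.

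\subsection{Merging by Identities}

An \emph{identity} is an equation $s=s'$ between terms that holds for all real values of the variables. Its \emph{length} is the total number of occurrences of variables, constants and operation signs in $s$ and $s'$.

Two expressions $T,T'$ are related by a \emph{$K$-move} if some term representing $T'$ arises from some term representing $T$ by replacing a subterm $\sigma(s)$ with $\sigma(s')$. Here $s=s'$ is an identity of length at most $K$, and $\sigma$ substitutes arbitrary terms in $x$ for its variables. The elementary laws may thus be used without limit before and after the replacement.

Consider the graph on $X_\alpha$ in which $T$ and $T'$ are adjacent if $T'=-T$ or if they are related by a $K$-move. Let $\phi_K(\alpha)$ denote the number of its connected components. It is the number of BSCs left when all pairs of sub-channels related by a $K$-move have been merged. For every $\varepsilon\in(0,1)$ we have
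$$2^N\geq\phi_0(\alpha)\geq\phi_1(\alpha)\geq\cdots\geq\phi(A_\alpha(\mathrm{B}(\varepsilon))).$$
The sub-channels merged in \cite[Theorems 6 and 7]{JCTX} agree by the elementary laws. Therefore iterating these theorems symbolically leaves at least $\phi_0(\alpha)$ BSCs.

\section{Coincidences Missed by the Elementary Laws}\label{sec03}

\subsection{Arikan Transformations $A_{1^a01^b}(\mathrm{B}(\varepsilon))$}

With $f(s)=\frac12\ln\cosh s$, the usual formula for $\boxplus$ (cf. \cite{HOP96}) reads
\begin{equation}\label{cosh}
a\boxplus b=f(a+b)-f(a-b).
\end{equation}
It shows, for example, that $(4x)\boxplus(4x)$ and $((2x)\boxplus(2x))+((2x)\boxplus(6x))$ have the same value. For the indices $1^a01^b$ it accounts for all the coincidences between values.

Let $\mathbf{e}_1,\ldots,\mathbf{e}_{2m}$ be the unit vectors of $\mathbb{Z}^{2m}$ and let $\mathbf{e}_0=0$. Let $\Lambda_{m,M}$ be the set of sums of $M$ vectors of the form $\mathbf{e}_{|i+j|}-\mathbf{e}_{|i-j|}$ with $|i|,|j|\leq m$.

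\begin{theorem}\label{three}
Let $\alpha=1^a01^b$ with $a,b\geq1$, and let $m=2^{a-1}$, $M=2^b$. For $\varepsilon\in(0,1)$ we have
$$\phi(A_\alpha(\mathrm{B}(\varepsilon)))\leq(|\Lambda_{m,M}|+1)/2,$$
with equality for all but finitely many $\varepsilon$. Furthermore, $|\Lambda_{m,M}|\leq(2M+1)^{2m-1}$, and for fixed $m$ and $M\to\infty$,
$$|\Lambda_{m,M}|=\Theta(M^{2m-1}),\qquad\phi_0(\alpha)=\Theta(M^{m(m+1)/2}).$$
\end{theorem}
\begin{proof}
We have $X_{1^a}=\{2ix:|i|\leq m\}$. By (\ref{cosh}), the values of $X_\alpha$ are the functions $\sum_nv_nf(2n\lambda)$ with $v\in\Lambda_{m,M}$. The functions $f(2n\lambda)$, $n\geq1$, are linearly independent, because among their derivatives $n\tanh2n\lambda$ the one with the largest $n$ has a pole nearer to $0$ than all the others. So different vectors $v$ give different values, and the first assertion follows from (\ref{phi}).

The coordinates of $v\in\Lambda_{m,M}$ lie in $[-M,M]$, and those of odd index add up to $0$. This gives the upper bound on $|\Lambda_{m,M}|$. The generating vectors include $0$ and the $2m-1$ independent vectors $\mathbf{e}_{2i}$, $1\leq i\leq m$, and $\mathbf{e}_{2i+1}-\mathbf{e}_1$, $1\leq i<m$, which gives the lower bound. Finally, by Lemma~\ref{normal}, $X_\alpha$ is the $\ell_1$-ball of radius $M$ in the free abelian group on the $m(m+1)/2$ products $(2ix)\boxplus(2jx)$, $1\leq i\leq j\leq m$.
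\end{proof}

For example, for $\alpha=11101$ we have $|X_\alpha|=221$ and $|\Lambda_{4,2}|=199$. The elementary laws leave $111$ BSCs, whereas $100$ BSCs suffice for every $\varepsilon$.

\subsection{A Positive Fraction of the Synthetic Channels}

The loss in Theorem~\ref{three} survives many further transformations.

\begin{theorem}\label{fraction}
For every $C\geq1$ there is $\delta>0$ such that, for all large $k$ and $N=2^k$, at least $\delta N$ indices $\alpha\in\{0,1\}^k$ satisfy
$$\phi_0(\alpha)\geq2^{\delta N}\,\phi(A_\alpha(\mathrm{B}(\varepsilon)))^C\quad\text{for all }\varepsilon\in(0,1).$$
\end{theorem}
\begin{proof}
Let $\beta=1^a01^b$, with $m,M$ as in Theorem~\ref{three}, and let $d=m(m+1)/2$. The set $X_\beta$ has at most $\nu=(2M+1)^{2m-1}$ values. It contains $R=\binom{M+d-1}{d-1}$ positive sums formed from exactly $M$ products $(2ix)\boxplus(2jx)$ with $i,j\geq1$. Fix $a$ so that $d-1>(2m-1)C$, and then fix $b$ so that $R\geq2^9\nu^C$.

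Let $\alpha=\beta\gamma$, where $\gamma$ begins with $0$ and has runs of lengths $l_1,l_2,\ldots$, and put $N'=2^{|\gamma|}$. The members of $X_\alpha$ are obtained by placing members of $X_\beta$ at the $N'$ leaves of a tree whose nodes at distance $j$ from the leaves have $2^{l_j}$ inputs. Hence $\phi(A_\alpha(\mathrm{B}(\varepsilon)))\leq\nu^{N'}$. If only the $R$ positive sums are placed at the leaves, then all nodes carry positive expressions and nothing cancels. By Lemma~\ref{normal}, two such placements give the same expression up to sign only if they differ by an automorphism of the tree. The number of automorphisms is
$$\prod_j(2^{l_j}!)^{N'/2^{l_1+\cdots+l_j}}\leq2^{N'\sum_jl_j2^{1-j}}.$$
For a uniformly random $\gamma$ beginning with $0$, each $l_j$ has mean at most $2$, where $l_j=0$ if there is no $j$-th run. By Markov's inequality, $\sum_jl_j2^{1-j}\leq8$ for at least half of these $\gamma$. For them we get $\phi_0(\alpha)\geq(R/2^8)^{N'}\geq2^{N'}\nu^{CN'}$. So we can take $\delta=2^{-|\beta|-2}$.
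\end{proof}

\section{Merging by Identities of Bounded Length}\label{sec04}

Throughout this section $K$ is fixed and $L=K+21$. We consider indices with seven runs,
$$\alpha=1^{a_1}0^{a_2}1^{a_3}0^{a_4}1^{a_5}0^{a_6}1^{a_7},\qquad m_j=2^{a_j}\geq2,$$
and write $X_j$ for the set of expressions belonging to the first $j$ runs. Then $X_1=\{2ix:|i|\leq m_1/2\}$. A member of $X_{j+1}$ combines $m_{j+1}$ members of $X_j$, by $\boxplus$ if $j$ is odd and by $+$ if $j$ is even. Each $X_j$ contains $0$, is closed under negation, and has only members of height at most $j$.

The first four runs will produce two expressions with the same value that cannot be merged. The last three runs will magnify this defect.

\subsection{Windows of Expressions}\label{sec41}

We first show that a move depends on the inner structure of only a bounded number of expressions. For every nonzero expression $U$ take a real variable $y_U$, where $y_{-U}=-y_U$ and the variables are otherwise independent of each other and of $\lambda$. The height of $y_U$ is $h(U)$.

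Let $\mathcal{B}$ be a set of expressions that contains $0$ and is closed under negation. We define functions $\theta(U)=\theta_{\mathcal B}(U)$ of these variables by $\theta(0)=0$ and, for $U\neq0$,
$$\theta(U)=\left\{\begin{array}{ll}
y_U,&\text{if }U\notin\mathcal{B},\\
c\lambda+\sum_Pc_P\theta(P),&\text{if }U\in\mathcal{B}\text{ is the sum (\ref{N1})},\\
\theta(U_1)\boxplus\cdots\boxplus\theta(U_m),&\text{if }U\in\mathcal{B}\text{ is the product (\ref{N2})}.
\end{array}\right.$$
These functions are real analytic, and $\theta(-U)=-\theta(U)$. For $U\in\mathcal{B}$, the function $\theta(U)$ involves only $\lambda$ and variables of height less than $h(U)$. Substituting $V(\lambda)$ for every $y_V$ turns $\theta(U)$ into the value of $U$.

For a nonzero $U\in\mathcal{B}$ both the second and the third formula hold, one of them trivially. Hence
\begin{equation}\label{hom}
\theta(U+V)=\theta(U)+\theta(V),\qquad\theta(U\boxplus V)=\theta(U)\boxplus\theta(V),
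\end{equation}
each whenever the three expressions in it belong to $\mathcal{B}$.

We call $\mathcal{B}$ a \emph{window} if it contains at most $L$ nonzero pairs $\pm U$. We write $T\leftrightarrow T'$ if some window $\mathcal{B}$ contains $T,T'$ and satisfies $\theta_{\mathcal B}(T)=\theta_{\mathcal B}(T')$. In this case $T$ and $T'$ have the same value.

\begin{lemma}\label{window}
If two expressions $T\neq T'$ of height at most $7$ are related by a $K$-move, then $T\leftrightarrow T'$.
\end{lemma}
\begin{proof}
We regard pairs of expressions up to order and a common sign. The height of a pair is the larger height of its entries. Following the path from the replaced subterm to the root, we get from $(\sigma(s),\sigma(s'))$ to $(T,T')$ by steps of two kinds: adding one expression to both entries, and combining both entries with one expression by $\boxplus$. Take a shortest sequence of such steps. The two kinds alternate in it, and every pair has distinct entries.

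A $\boxplus$-step does not lower the height. It ends in a pair $(P,Q)$ whose entries are products or $0$, so the height of this pair is even and positive. We claim that a following addition, of $D$ say, raises the height. Suppose $h(P)\geq h(Q)$. The coefficient of $P$ in $P-Q=(P+D)-(Q+D)$ is positive, so it is positive in $P+D$ or in $-(Q+D)$. If that expression is a sum, its height exceeds $h(P)$. Otherwise it equals $P$. Then $D=0$ or $D=-P-Q$, and the step does not change the pair, which contradicts minimality. The claim follows.

The heights after the $\boxplus$-steps are therefore distinct members of $\{2,4,6\}$, and there are at most seven steps. Let $\mathcal{B}$ consist of $0$ and, with both signs, the images under $\sigma$ of the subterms of $s$ and $s'$, the expression used in each step, and the two entries after each step. This is a window. By (\ref{hom}), the functions $\theta(\sigma(s))$ and $\theta(\sigma(s'))$ arise from $s$ and $s'$ by substituting the same real functions for the variables, so they are equal. By (\ref{hom}) again, each step preserves this equality.
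\end{proof}

\subsection{Invariants of Merging}

The classes of the equivalence relation generated by $\leftrightarrow$ on $X_j$ are called \emph{$j$-classes}. The members of a class have the same value, and the negative of a class is a class. For $j\geq2$, a $j$-class is \emph{good} if each of its members is positive and has more than $L$ children of height $j-1$.

Let $\mathcal{C}$ be a good $j$-class and let $T\in X_{j+1}$ be nonzero. If $j$ is even, let $\mu_{\mathcal C}(T)$ be the sum of the coefficients in $T$ of the products $P\in\mathcal{C}$. If $j$ is odd, let $\mu_{\mathcal C}(T)$ be the number of factors of $T$ in $\mathcal{C}\cup-\mathcal{C}$, counted with multiplicity. To show that merging preserves these numbers we use Gallager's function \cite{Gallager62},
$$g(s)=-\tfrac12\ln\tanh s=\artanh e^{-2s},\qquad s>0.$$
We write $\iota=\sqrt{-1}$.

\begin{lemma}\label{indep}
Let $(a_i,b_i)$ be finitely many distinct pairs of real numbers with $a_i>0$. If $\sum_ic_ig(a_i\tau+b_i)$ is constant for all large $\tau$, then all $c_i$ are $0$.
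\end{lemma}
\begin{proof}
By differentiation, the meromorphic function $\sum_ic_ia_i/\sinh(2a_i\tau+2b_i)$ is zero. Among the indices with $c_i\neq0$, take one with the largest $a_i$. The point $\tau=(-b_i+\pi\iota/2)/a_i$ is a pole of the $i$-th summand and of no other, a contradiction.
\end{proof}

\begin{lemma}\label{invariant}
Let $2\leq j\leq6$, and let $T,T'\in X_{j+1}$ have nonzero value. If $T\leftrightarrow T'$, then $\mu_{\mathcal C}(T)=\mu_{\mathcal C}(T')$ for every good $j$-class $\mathcal{C}$.
\end{lemma}
\begin{proof}
Let $\mathcal{B}$ be a window for $T\leftrightarrow T'$. By the \emph{parts} of $T$ and $T'$ we mean the products occurring in (\ref{N1}) if $j$ is even, and the factors in (\ref{N2}) if $j$ is odd. The \emph{weight} of a part is its coefficient or its multiplicity, respectively. If $j$ is even, $\theta(T)$ is the weighted sum of $\theta(U)$ over the parts $U$ of $T$. If $j$ is odd, $\tanh\theta(T)$ is the product of $\tanh\theta(U)$ over the factors, and none of these is the zero function. The same holds for $T'$. A part of height $j$ belongs to $X_j$, and by parity every other part has height at most $j-2$.

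If a part $U$ of height $j$ is outside $\mathcal{B}$, then the variable $y_U$ occurs in $\theta(T)=\theta(T')$ only through this part. So $U$ has the same weight in $T$ and $T'$, and we cancel it.

Let $\mathbf{y}=(y_V)$ list the variables of height $j-1$ that occur, one from each pair $\pm V$. Let $\mathbf{w}$ list $\lambda$ and those of smaller height. A part of height less than $j$ contributes a function of $\mathbf{w}$. For a part $U\in\mathcal{B}$ of height $j$ we have
$$\theta(U)=\sum_Vn_Vy_V+\gamma(\mathbf{w})\quad(j\text{ odd}),\qquad
\tanh\theta(U)=\gamma(\mathbf{w})\prod_V(\tanh y_V)^{n_V}\quad(j\text{ even}),$$
where the integer vector $\mathbf{n}=(n_V)$ and the analytic function $\gamma$ depend on $U$. Call such a part \emph{active} if $\theta(U)$ depends on $\mathbf{y}$. Every remaining part in $\mathcal{C}\cup-\mathcal{C}$ is active, since it has nonzero value and a child of height $j-1$ outside $\mathcal{B}$.

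Group the active parts according to the pair of functions $\pm\theta(U)$. If $j$ is even, choose the signs of the parts so that $\theta(U)$ is the same throughout each group. Two parts $U,U'\in\mathcal{B}$ with $\theta(U)=\theta(U')$ satisfy $U\leftrightarrow U'$. So, up to these signs, each group lies in one $j$-class. It thus suffices to show that each group has the same total weight in $T$ and $T'$.

Fix $\mathbf{w}$ outside the zero sets of finitely many nonzero analytic functions, so that no nonzero $\theta(U)$ becomes zero and different groups keep different pairs $\pm\theta(U)$. Fix positive numbers $v_V$ that are linearly independent over $\mathbb{Q}$. If $j$ is odd, put $y_V=v_V\tau$ and apply $-\frac12\ln|\cdot|$ to the equation between the products. If $j$ is even, put $\tanh y_V=e^{-2v_V\tau}$. In both cases, for large $\tau$, an inactive part contributes a constant and an active part contributes $\pm g(a\tau+b)$, with a sign that depends only on its group. Here
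$$(a,b)=\pm\Big(\sum_Vn_Vv_V,\ \gamma\Big)\quad(j\text{ odd}),\qquad
(a,b)=\Big(\sum_Vn_Vv_V,\ -\tfrac12\ln|\gamma|\Big)\quad(j\text{ even}),$$
where the sign is chosen so that $a>0$. Different groups give different pairs $(a,b)$, and Lemma~\ref{indep} completes the proof.
\end{proof}

\subsection{Sub-Channels Defined by Cycles}

Fix a power of two $r>L$, and let
\begin{equation}\label{m14}
m_1=4r^2,\qquad m_2=4r,\qquad m_3=2,\qquad m_4=r.
\end{equation}
Divide the expressions $2nx$, $1\leq n\leq2r^2$, into $2r$ sets of size $r$. Denote the $\boxplus$-products of these sets by $U_i,V_i$, $i\in\mathbb{Z}_r$. For $i\neq j$ and for a permutation $\omega$ of $\mathbb{Z}_r$ consisting of one $r$-cycle, let
\begin{gather*}
Q_{i,j}=(U_i\boxplus U_i\boxplus U_j\boxplus V_j)+(V_i\boxplus V_i\boxplus U_j\boxplus V_j)\in X_3,\\
P_\omega=Q_{0,\omega(0)}\boxplus\cdots\boxplus Q_{r-1,\omega(r-1)}\in X_4.
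\end{gather*}
The $Q_{i,j}$ are distinct positive sums of height $3$, so the $P_\omega$ are distinct positive products. If $u_i,v_i$ are the hyperbolic tangents of the values of $U_i,V_i$ and $z_i=u_iv_i$, then
\begin{equation}\label{cycle}
\tanh P_\omega(\lambda)=\prod_{i\in\mathbb{Z}_r}\frac{z_i(u_i^2+v_i^2)}{1+z_i^2z_{\omega(i)}^2}.
\end{equation}
Hence $P_\omega$ and $P_{\omega^{-1}}$ have the same value. Nevertheless they cannot be merged.

\begin{lemma}\label{rigid}
For every $r$-cycle $\omega$, the set $\{P_\omega\}$ is a good $4$-class.
\end{lemma}
\begin{proof}
Since $P_\omega$ has $r>L$ children of height $3$, it suffices to show that $T\in X_4$ and $T\leftrightarrow P_\omega$ imply $T=P_\omega$. After relabeling we may assume $\omega(i)=i+1$. Let $\mathcal{B}$ be a window for $T\leftrightarrow P_\omega$. Some $Q_{i,i+1}$ is outside $\mathcal{B}$. The function $\theta(T)=\theta(P_\omega)$ depends on its variable, so $\pm Q_{i,i+1}$ is a factor of $T$. In particular,
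\begin{equation}\label{notrev}
T\neq\pm P_{\omega^{-1}}.
\end{equation}

Let $\theta^*$ be the map belonging to the union of $\mathcal{B}$ with the set of all expressions of height at least $2$. Substituting $\theta^*(U)$ for every $y_U$ turns $\theta$ into $\theta^*$, so $\theta^*(T)=\theta^*(P_\omega)$. Moreover, $\theta^*$ respects all the operations by which $X_4$ is built from $X_1$. Let $t_n=\tanh\theta^*(2nx)$ for $1\leq n\leq2r^2$. For at most $L$ indices we have $t_n=\tanh2n\lambda$. The other $t_n$ are independent variables, which we call \emph{free}. By Lemma~\ref{indep}, a nontrivial multiplicative relation between the numbers $\tanh2n\lambda$ holds for only finitely many $\lambda$. Fix $\lambda>0$ for which no such relation holds.

From now on let $u_i=\tanh\theta^*(U_i)$, $v_i=\tanh\theta^*(V_i)$ and $z_i=u_iv_i$. The $u_i,v_i$ are square-free monomials of degree $r$ in disjoint sets of the $t_n$, and each contains a free variable. Write $T=S_0\boxplus\cdots\boxplus S_{r-1}$ with $S_l\in X_3$. Then $\tanh\theta^*(S_l)=(p_l+q_l)/(1+p_lq_l)$, where each of $p_l,q_l$ is $0$ or a signed monomial of degree $4r$ in the $t_n$. These two monomials determine $S_l$. The computation (\ref{cycle}) now gives
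\begin{equation}\label{poly}
\prod_l(p_l+q_l)\prod_i(1+z_i^2z_{i+1}^2)=\prod_l(1+p_lq_l)\prod_iz_i(u_i^2+v_i^2)
\end{equation}
as polynomials in the free variables.

Let $w$ be one of $z_iz_{i+1}$ and $u_i/v_i$, and let $t$ be a free variable with exponent $1$ in $w$. Let $Y_w$ be the set of points with nonzero complex free coordinates at which $w=\iota$. It is parametrized by the free variables other than $t$, and so it is irreducible. We observe that
\begin{equation}\label{obs}
\parbox{0.8\textwidth}{a signed Laurent monomial $\xi$ in the $t_n$ that equals $-1$ on $Y_w$ has the form $\xi=-(-w^2)^{e}$ with $e\in\mathbb{Z}$.}
\end{equation}
Indeed, let $d$ be the exponent of $t$ in $\xi$. Then $\xi w^{-d}$ does not contain $t$ and is constant on $Y_w$, so it contains no free variable. It is therefore a real number, and it equals $-\iota^{-d}$. Thus $d=2e$ is even. By the choice of $\lambda$, all exponents in $\xi w^{-d}$ vanish, which proves (\ref{obs}).

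First take $w=z_iz_{i+1}$. The left side of (\ref{poly}) vanishes on $Y_w$, and hence so does one factor on the right. By (\ref{obs}) this is not a factor $u_j^2+v_j^2$. So $p_lq_l=-(-w^2)^e$ for some $l$, and comparing degrees gives $e=1$. The $r$ monomials $z_i^2z_{i+1}^2$ are distinct. After reordering the $S_l$ we thus have
\begin{equation}\label{den}
p_lq_l=z_l^2z_{l+1}^2\quad\text{for all }l\in\mathbb{Z}_r,
\end{equation}
and (\ref{poly}) reduces to $\prod_l(p_l+q_l)=\prod_iz_i(u_i^2+v_i^2)$.

Next take $w=u_i/v_i$. For some $l=l(i)$ we get $p_l/q_l=-(-w^2)^e$, where $e\neq0$ since $p_l+q_l\neq0$. By (\ref{den}) this forces $|e|=1$ and $\{l,l+1\}=\{i,j\}$ for some $j$. Then $\{p_l,q_l\}=\pm\{u_i^2z_j,v_i^2z_j\}$, that is, $S_l=\pm Q_{i,j}$. The map $i\mapsto l(i)$ is therefore injective, and $l(i)\in\{i-1,i\}$. If $l(i)=i$ for one $i$, then $l(i+1)=i+1$, and so on around the cycle, so that $T=\pm P_\omega$. Otherwise $l(i)=i-1$ for all $i$ and $T=\pm P_{\omega^{-1}}$, contrary to (\ref{notrev}). Since $T$ is positive, $T=P_\omega$.
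\end{proof}

\subsection{Number of BSCs Left by Merging}

\begin{theorem}\label{main}
For every $K\geq0$ there is $c>0$ such that, for all large $k$ and $N=2^k$, some index $\alpha\in\{0,1\}^k$ satisfies
$$\phi_K(\alpha)\geq2^{N/k^2},$$
whereas for all $\varepsilon\in(0,1)$,
$$\phi(A_\alpha(\mathrm{B}(\varepsilon)))\leq2^{2^{k^{1-c}}}=2^{N^{o(1)}}.$$
\end{theorem}
\begin{proof}
Choose $m_1,\ldots,m_4$ by (\ref{m14}). The values of $X_4$ generate a free abelian group, whose rank $\rho\geq1$ does not depend on $k$. Let $m_6$ be the least power of two with $m_6\geq k$. Let $m_5$ be the least power of two with
\begin{equation}\label{m5}
\Big(\frac{m_5}{2\rho+2}\Big)^{\rho+1}\geq2m_6,
\end{equation}
and let $m_7=N/(m_1\cdots m_6)$. Then $m_5=\Theta(k^{1/(\rho+1)})$, and $N/k^2\leq m_7\leq N/2$ for large $k$. This defines $\alpha$.

Let $\nu_j$ be the number of values of $X_j$. In a fixed basis of the above group, the values of $X_5$ have coordinates of size $O(m_5)$. Hence $\nu_5=O(k^{\rho/(\rho+1)})$. A value of $X_{j+1}$ is determined by a multiset of $m_{j+1}$ values of $X_j$, so $\nu_{j+1}\leq(m_{j+1}+1)^{\nu_j}$. Therefore
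$$\log_2\log_2\nu_7\leq\nu_5\log_2(m_6+1)+\log_2k=O(k^{\rho/(\rho+1)}\log k).$$
By (\ref{phi}), the upper bound holds with $c=1/(\rho+2)$.

For the lower bound we first count good $5$-classes. Fix an $r$-cycle $\omega$. Choose positive expressions $R_1=P_\omega,R_2,\ldots,R_\rho\in X_4$ whose values are linearly independent over $\mathbb{Q}$. Put $R_0=P_{\omega^{-1}}$, which has the same value as $R_1$ and differs from all of $R_1,\ldots,R_\rho$. Consider the positive expressions
\begin{equation}\label{Tc}
T=\sum_{\omega'}P_{\omega'}+\sum_{i=0}^{\rho}c_iR_i,\qquad c_i\in\mathbb{Z},\quad0\leq c_i\leq\frac{m_5}{2\rho+2},
\end{equation}
where $\omega'$ runs over all $(r-1)!>L$ cycles of length $r$. They lie in $X_5$ for large $k$, since $0\in X_4$. By Lemmas~\ref{invariant} and \ref{rigid}, the coefficient of every $P_{\omega'}$ is constant on the $5$-class of $T$. These coefficients are positive, so the class is good. The coefficient of $R_0$ determines $c_0$, and the value of $T$ determines $c_0+c_1,c_2,\ldots,c_\rho$. So the expressions (\ref{Tc}) lie in different classes. By (\ref{m5}) there are at least $2m_6$ good $5$-classes.

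Take one member from each of $2m_6$ good $5$-classes, and combine any $m_6$ of these sums by $\boxplus$. By Lemma~\ref{invariant}, every member of the $6$-class of the result has factors, up to sign, in exactly the chosen $m_6$ of the $2m_6$ classes. Different choices thus give different $6$-classes, and these are good as soon as $m_6>L$. Their number is $\binom{2m_6}{m_6}\geq2^{m_6}\geq N\geq2m_7$.

Finally, take one member from each of $2m_7$ good $6$-classes, and add any $m_7$ of them. By Lemma~\ref{invariant} we obtain $\binom{2m_7}{m_7}\geq2^{m_7}$ different $7$-classes of positive expressions. By Lemma~\ref{window}, each component counted by $\phi_K(\alpha)$ lies in $\mathcal{C}\cup-\mathcal{C}$ for one $7$-class $\mathcal{C}$, so it meets at most one of these classes. Hence $\phi_K(\alpha)\geq2^{m_7}\geq2^{N/k^2}$.
\end{proof}

Notice that the exponent of the lower bound cannot be improved by more than the factor $k^2$, since $\phi_K(\alpha)\leq2^N$.

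\section{Identities of the Operations $\star$ and $\diamond$}\label{sec05}

In the definition of $\phi_K(\alpha)$ every move has to end at a sub-channel. In this section we allow arbitrary derivations, but leave out the complement. We consider the algebra $\langle[0,1/2],\star,\diamond\rangle$, where $0\diamond b=0$, which combines two of the semi-groups in \cite[Lemma 1]{JCTX}. The substitution $t=1-2\varepsilon$ turns it into $[0,1]$ with multiplication and
$$s\oplus t=\frac{s+t}{1+st}.$$

\subsection{Expansions of Terms}

In this section a term is built from variables by multiplication and $\oplus$. Two terms are \emph{similar} if they agree up to the commutativity and associativity of the two operations. Every term is a product of one or more \emph{factors}, each of which is a variable or has the form $U\oplus V$.

Let $T^\circ$ be the polynomial obtained from a term $T$ by replacing $\oplus$ with $+$. Its coefficients are nonnegative integers. Let $d_1(T)\leq d_2(T)$ be the two smallest degrees of its monomials, counted with multiplicity, where $d_2(T)=\infty$ if there is only one monomial. The \emph{order} and the homogeneous \emph{parts} of a function refer to its Taylor series at the origin.

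\begin{lemma}\label{taylor}
The order of $T-T^\circ$ is at least $d_2(T)+2$. In particular, $T$ and $T^\circ$ have the same lowest part.
\end{lemma}
\begin{proof}
We use induction, the case of a variable being trivial. If $T=UV$, then $T-T^\circ=(U-U^\circ)V+U^\circ(V-V^\circ)$ and $d_2(T)=\min\{d_2(U)+d_1(V),d_1(U)+d_2(V)\}$. If $T=U\oplus V$, then
$$T-T^\circ=(U-U^\circ)+(V-V^\circ)-UVT.$$
The order of $UVT$ is at least $2+\max\{d_1(U),d_1(V)\}$, and $d_2(T)$ is at most each of $d_2(U)$, $d_2(V)$ and $\max\{d_1(U),d_1(V)\}$.
\end{proof}

The involution $t\mapsto t^*=(1-t)/(1+t)$ interchanges multiplication and $\oplus$. So $T^*$ is a term in the starred variables. Its linear part $\ell_T$ is the sum of $v^*$ over the factors $v$ of $T$ that are variables, counted with multiplicity.

\subsection{Non-Existence of a Finite Basis}

For $r\geq3$ and variables $y$ and $z_j$, $j\in\mathbb{Z}_r$, let
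$$F^-=\prod_j\big(z_j\oplus yz_jz_{j-1}^2\big),\qquad F^+=\prod_j\big(z_j\oplus yz_jz_{j+1}^2\big).$$
These terms have no factor in common, and both define the function
$$F=\prod_j\frac{z_j(1+yz_j^2)}{1+yz_j^2z_{j+1}^2}.$$

\begin{lemma}\label{two}
Every term $T$ that defines the function $F$ is similar to $F^-$ or $F^+$.
\end{lemma}
\begin{proof}
The function $F^*$ has no linear part, so $T=\prod_b(U_b\oplus V_b)$ for some terms $U_b,V_b$. Comparing the quadratic parts of $T^*$ and $(F^-)^*$ we get
\begin{equation}\label{quad}
\sum_b\ell_{U_b}\ell_{V_b}=\sum_jz_j^*(z_j^*+2z_{j-1}^*+y^*).
\end{equation}
The lowest part of $F$ is $\prod_jz_j$. By Lemma~\ref{taylor} there is a partition $\{J_b\}$ of $\mathbb{Z}_r$ such that the lowest part of $U_b\oplus V_b$ is $Z_b=\prod_{j\in J_b}z_j$. We may assume that it is the lowest part of $U_b$. The product of the variable factors of $U_b$ then divides $Z_b$. For $j\in J_b$, the monomial $(z_j^*)^2$ in (\ref{quad}) shows that $z_j$ is a factor of both $U_b$ and $V_b$. Hence $U_b=Z_b$. The monomial $z_j^*y^*$ shows that $y$ is a factor of $V_b$ exactly once. So $V_b=yZ_bH_b$, where $H_b$ is the empty product or a term without the factor $y$. Let $n_b$ be the number of variable factors of $H_b$. Adding up the coefficients in (\ref{quad}) gives
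\begin{equation}\label{count}
\sum_b|J_b|\,(|J_b|+1+n_b)=4r.
\end{equation}

Let $G_b$ be obtained from $H_b$ by putting $y=0$. It is $0$, $1$ or a term. We divide $T=F$ by $\prod_jz_j$ and differentiate with respect to $y$ at $y=0$, which gives
\begin{equation}\label{first}
\sum_b(1-Z_b^2)G_b=\sum_j(z_j^2-z_j^2z_{j+1}^2).
\end{equation}
Lowest parts have nonnegative integer coefficients. So every $G_b$ has order at least $2$, and the quadratic parts $G_b^{(2)}$ have nonnegative integer coefficients and add up to $\sum_jz_j^2$.

We claim that the quartic parts $G_b^{(4)}$ have nonnegative coefficients too. Write a nonzero $G_b$ as $E_1\oplus\cdots\oplus E_n$, where no $E_i$ has the form $U\oplus V$. Each $E_i$ has order at least $2$, so it is a product of two terms. Its quadratic part is $0$ or a product of two linear forms with nonnegative integer coefficients, and it is bounded coefficientwise by $\sum_jz_j^2$. It is therefore $0$ or a single $z_j^2$, and $d_2(E_i)\geq3$. By Lemma~\ref{taylor}, $E_i-E_i^\circ$ has order at least $5$. Since $G_b-\sum_iE_i$ has order at least $6$, the claim follows.

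The quartic part of (\ref{first}) is
$$\sum_{b:\,|J_b|=1}Z_b^2G_b^{(2)}=\sum_jz_j^2z_{j+1}^2+\sum_bG_b^{(4)}.$$
The coefficients add up to at most $r$ on the left and to at least $r$ on the right. So all $G_b^{(4)}$ vanish, and each $z_i^2$ occurs in a $G_b^{(2)}$ for which $J_b$ is a singleton $\{\kappa(i)\}$. Moreover, the pairs $\{i,\kappa(i)\}$ run through the pairs $\{j,j+1\}$ once each. Thus $\kappa(i)=i+1$ for all $i$, or $\kappa(i)=i-1$ for all $i$.

By symmetry we may assume the first case. All $J_b$ are singletons, so we index them by $j$, and $G_j^{(2)}=z_{j-1}^2$. The product of the variable factors of $H_j$ divides $z_{j-1}^2$, and (\ref{count}) forces $n_j=2$ for all $j$. Any further factor of $H_j$ would vanish at the origin and make $G_j^{(2)}=0$. Hence $H_j=z_{j-1}^2$, and $T$ is similar to $F^-$.
\end{proof}

\begin{theorem}\label{nfb}
For every $r\geq3$, the identity $F^-=F^+$ does not follow from the identities of $\langle[0,1/2],\star,\diamond\rangle$ in fewer than $r$ variables. In particular, the identities of this algebra have no finite basis.
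\end{theorem}
\begin{proof}
By Birkhoff's completeness theorem (cf. \cite{BN98}), an identity follows from a set of identities exactly when its two sides are joined by a chain of terms in which each step replaces a subterm $\sigma(s)$ by $\sigma(s')$, where $s=s'$ or $s'=s$ is in the set. Suppose such a chain joins $F^-$ to $F^+$. All its terms define $F$. By Lemma~\ref{two}, some step leads from a term similar to $F^-$ to one similar to $F^+$. The first of these is a product of two terms, and replacing a proper subterm would leave one of them unchanged. Since $F^-$ and $F^+$ have no common factor, the whole term is replaced. So $\sigma(s)$ is similar to $F^-$ and $\sigma(s')$ is similar to $F^+$.

We have $\ell_s=\ell_{s'}$. A variable factor of $s$ would thus be a factor of $s'$, and would give a common factor of $F^-$ and $F^+$. So $s$ has exactly $r$ factors, each of the form $U\oplus V$. In the factor that $\sigma$ maps to $z_j\oplus yz_jz_{j-1}^2$, one of $U,V$ is a variable that is mapped to $z_j$. Hence $s$ contains at least $r$ variables.
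\end{proof}

\section{Conclusions}\label{sec06}

We examined how close symbolic merging comes to the compactest forms of the synthetic channels over a BSC. For the indices $1^a01^b$ we determined the least number of BSCs for all but finitely many crossover probabilities. We deduced that the elementary laws lose more than any fixed power for a positive fraction of the indices. We then showed that identities of bounded length, applied between sub-channels, leave $2^{N^{1-o(1)}}$ BSCs in some synthetic channels that need only $2^{N^{o(1)}}$. Finally, we proved that $\langle[0,1/2],\star,\diamond\rangle$ has no finite basis of identities.

Two questions remain open. We do not know whether Theorem~\ref{fraction} holds with $\phi_K$ in place of $\phi_0$, nor whether the identities still have no finite basis when the complement is added as an operation.

\end{document}
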